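\documentclass[12pt]{article}
\usepackage[a4paper, total={6.2in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Detection limits cost only a constant factor in functional principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detection limit hides the low values of every trajectory in a longitudinal study. Several versions of functional principal component analysis (FPCA) allow for this, but it is not known how accurate such an analysis can be. For complete data, in contrast, the optimal rates are now well understood.

We show that the two problems have the same rates. The trajectories are Gaussian with two square integrable derivatives, and are measured with Gaussian errors at random times. Take any estimator, of any bounded quantity in a Hilbert space, that uses $n$ subjects with $m$ complete measurements each. We convert it into an estimator that uses $Kn$ subjects with $Km$ censored measurements each. Its mean squared error is at most $1+o(1)$ times the original one, plus a term smaller than every power of $1/n$. The constant $K$ does not depend on $n$, $m$, the estimator or the target. The result covers the whole range from sparse to dense designs, including eigenfunctions of diverging index. We also show that a censored trajectory keeps a fixed fraction of its Fisher information in every direction, and we obtain a corresponding conversion for scores treated as fixed parameters.
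\end{abstract}

\section{Introduction}
Biomarkers and wearable devices often cannot report values below a known threshold, the detection limit (DL). Whether a measurement is lost then depends on its own value, and substituting the threshold biases the estimated mean and covariance functions. In functional principal component analysis (FPCA) this bias is passed on to the eigenfunctions and the scores.

Without a DL, much is known about the accuracy of FPCA. See Yao et al.\ (2005) and Hall et al.\ (2006) for sparse data, and Cai and Yuan (2011) for the transition from sparse to dense data in estimating the mean. Yan and Yao (2026) recently obtained minimax rates, from sparse to dense designs, for the covariance function, for eigenfunctions of diverging index and for growing principal subspaces. The spectral rates rely on the sample covariance being especially accurate in directions of small variance. A correction for the DL is nonlinear, so there is no evident reason for it to preserve this property.

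For data with a DL, Liu and Houwing-Duistermaat (2025) obtain fast estimators of eigenfunctions and scores from a quadratic approximation of the censored loglikelihood. Their estimated scores are asymptotically normal around a value that differs from the true score. Murphy et al.\ (2024) use the exact local likelihood. Their convergence theorem concerns a subsequent regression with a bounded number of measurements per subject, and takes the rates for the mean and covariance as assumptions. Dey et al.\ (2024) use a latent Gaussian copula.

There are also results for Gaussian vectors with common coordinates. Daskalakis et al.\ (2018) require a fixed fraction of the vectors to be completely observed. Bhattacharyya et al.\ (2025) allow coordinatewise censoring, with a sample size that grows as the squared condition number of the covariance matrix. For dense functional data the fraction of complete subjects tends to zero, the condition number diverges, and no two subjects share their measurement times.

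In this paper we ask how much accuracy a DL must cost. Theorem \ref{thm:main} answers this for all bounded targets with squared Hilbert space loss at once: a constant factor in the numbers of subjects and measurements makes up for the DL. Hence the rates known for complete data, and any found later, also hold with a DL in our model. The main intermediate result, Theorem \ref{thm:info}, says that censoring preserves a fixed fraction of the norm of every polynomial of bounded degree in the measurements of a subject, however many measurements there are.

Section 2 gives the model, the construction and the proofs. Section 3 draws the consequences for eigenvalues and eigenfunctions. We close with a discussion of the limitations.

\section{Methodology}
\subsection{Functional data with a detection limit}
Let $X$ be a Gaussian process on $[0,1]$ with mean $\mu$ and covariance function $C$, so that
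$$C(s,t)=\sum_{l\ge1}\lambda_l\psi_l(s)\psi_l(t),\qquad X(t)=\mu(t)+\sum_{l\ge1}\xi_l\psi_l(t).$$
For independent copies $X_i$ of $X$, let
\begin{equation}\label{eq:model}
Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad Z_{ij}=\max(Y_{ij},c),\qquad i\le n,\ j\le m.
\end{equation}
The times $t_{ij}$ are uniform on $[0,1]$, the errors are $\mathcal N(0,\sigma^2)$, and all curves, times and errors are independent. The DL $c$ is known. We call $\{(t_{ij},Y_{ij})\}$ a \emph{complete} and $\{(t_{ij},Z_{ij})\}$ a \emph{censored} $(n,m)$-sample.

Write $\|x\|_{H^2}^2=\int(x^2+x'^2+x''^2)$. Fix $L\ge\max(1,|c|)$. The unknown parameter $\theta=(\mu,C,\sigma^2)$ ranges over the set $\Theta_L$ defined by
$$E\|X\|_{H^2}^2\le L,\qquad 1/L\le\sigma^2\le L.$$
Nothing is assumed about the rank of $C$ or its eigengaps, and the mean may lie below the DL everywhere.

A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. We write
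$$a\preccurlyeq b\quad\text{if}\quad a\le(1+o(1))\,b+\text{a negligible term}\qquad(n\to\infty).$$
These terms, and the constants in $\lesssim$, are uniform in everything except $L$ and any other constants fixed in the statement at hand. Throughout, $\mathcal H$ is an arbitrary separable Hilbert space.

\begin{theorem}\label{thm:main}
There is an integer $K=K(L)$ with the following property. Let $m\ge2$, and let $T$ be an $\mathcal H$-valued estimator based on a complete $(n,m)$-sample. Then there is an estimator $\hat T$ based on a censored $(Kn,Km)$-sample such that
$$E_\theta\|\hat T-g\|^2\preccurlyeq E_\theta\|T-g\|^2$$
for all $\theta\in\Theta_L$ and all $g\in\mathcal H$ with $\|g\|\le1$. The bound is uniform in $m$, $\mathcal H$, $T$, $\theta$ and $g$.

If $m\le m_0$ for a fixed $m_0$, a censored $(Kn,m)$-sample suffices, with $K=K(L,m_0)$.
\end{theorem}

The estimator $\hat T$ depends on neither $\theta$ nor $g$, so $g$ may be any function of $\theta$. The proof is in Section \ref{sec:sparse} for $m\le n^{2/5}$ and in Section \ref{sec:dense} for $m>n^{2/5}$.

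We use the following conventions. Every $\mathcal H$-valued estimator in the proofs is projected on the unit ball. This does not increase its loss and bounds the loss by 4. We may therefore take $n$ large and ignore events of negligible probability, on which estimators are defined arbitrarily. Estimators may use auxiliary randomness, which can be averaged out by Jensen's inequality. We write $\rho(T)=E\|T-g\|^2$.

The Sobolev inequality and a direct computation of $E\exp(\|X\|_{H^2}^2/(4L))$ give
\begin{equation}\label{eq:tail}
\|X\|_\infty+\|X'\|_\infty\lesssim\|X\|_{H^2},\qquad P(\|X\|_{H^2}>u)\le2e^{-u^2/(4L)}.
\end{equation}
In particular, $\mu$ and $C$ are bounded and Lipschitz, uniformly over $\Theta_L$.

We need two facts about a polynomial $p$ of degree at most $k$, with $\|p\|_2>0$, in a Gaussian vector of any dimension:
\begin{align}
\|p\|_s&\le(s-1)^{k/2}\|p\|_2\qquad(s\ge2),\label{eq:hyper}\\
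P(|p|\le u\|p\|_2)&\le C_0\,k\,u^{1/k}\qquad(u>0),\label{eq:cw}
\end{align}
where $C_0$ is an absolute constant. The first is hypercontractivity (Janson 1997, Chapter 5). The second is due to Carbery and Wright (2001).

\subsection{Replacing complete by censored observations}
Let $Y\sim P_0=\mathcal N(a_0,\Sigma_0)$ be nondegenerate, and let $Z$ be a function of $Y$. We say that $Z$ \emph{retains degree $k$ with constant $\kappa>0$} at $P_0$ if
$$\|E_0[p(Y)\mid Z]\|_2\ge\kappa\|p(Y)\|_2\quad\text{for every polynomial $p$ of degree at most $k$.}$$

\begin{remark}\label{rem:cw}
Suppose that $Z$ shows whether $Y\in S$ and determines $Y$ on that event, and that $P_0(S)\ge\alpha>0$. Then $Z$ retains degree $k$ with a constant depending only on $k$ and $\alpha$. Indeed, $\|E_0[p\mid Z]\|_2^2\ge E_0[p^2\mathbf 1_S]$, and we can choose $u$ to make the right side of (\ref{eq:cw}) equal to $\alpha/2$. This use of (\ref{eq:cw}) follows Daskalakis et al.\ (2018).
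\end{remark}

Below, $P_0$ will be a pilot estimate of the true law $P=\mathcal N(a,\Sigma)$. We measure its error by
$$\Delta(P,P_0)=|\Sigma_0^{-1/2}(a-a_0)|+\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $\|\cdot\|_P$ be the norm of $L^2(P)$.

The first lemma replaces any statistic of $Y$ by a statistic of $Z$ with almost the same expectation. Removing bias by projecting on derivatives of the likelihood is an established idea (Waterman and Lindsay 1996). Tai and Aragam (2023) use a related inversion of Hermite expansions for censored mixtures. What matters here is that the constants do not depend on the dimension.

\begin{lemma}\label{lem:local}
Suppose that $Z$ retains degree $k$ with constant $\kappa$ at $P_0$. There is a linear map $\Lambda$ of finite rank, from functions of $Y$ to functions of $Z$, that does not depend on $P$, satisfies $\Lambda1=1$, and has the following property. If $\eta=\Delta(P,P_0)$ is at most a small absolute constant, $f\in L^2(P)$, $r\ge1$ is an integer and $q$ is a polynomial of degree at most $k-2r$, then
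$$\|\Lambda f\|_P\le B\|f\|_P,\qquad |E_P[(\Lambda f-f)q]|\le B\eta^r\|f\|_P\|q\|_P.$$
Here $B\ge1$ depends only on $k$ and $\kappa$.
\end{lemma}

\begin{proof}
Norms with a numerical subscript refer to $P_0$. Let $\Pi$ be the orthogonal projection on the polynomials of degree at most $k$. By (\ref{eq:hyper}) and duality, $\|\Pi f\|_2\lesssim\|f\|_{4/3}$. On these polynomials the operator $Gp=\Pi E_0[p\mid Z]$ is self-adjoint, and $G\ge\kappa^2I$. Define
$$\Lambda f=E_0[G^{-1}\Pi f\mid Z].$$
Then $\Lambda1=1$ and $\Pi\Lambda f=\Pi f$. By (\ref{eq:hyper}), $\|\Lambda f\|_4\lesssim\|f\|_{4/3}$.

Choose coordinates in which $P_0=\mathcal N(0,I)$ and $P=\bigotimes_j\mathcal N(a_j,1+v_j)$. Then $dP/dP_0=e^u$, where
$$u=\sum_j\left\{\frac{v_j(y_j^2-1)}{2(1+v_j)}+\frac{a_jy_j}{1+v_j}\right\}+u_0$$
and $u_0$ is a constant of order $\eta^2$. The summands are independent and centred, and $\sum_j(a_j^2+v_j^2)\le\eta^2$. Hence $\|u\|_2\lesssim\eta$ and $E_0e^{8|u|}\lesssim1$ for small $\eta$. H\"older's inequality gives
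$$\|f\|_{4/3}\lesssim\|f\|_P\lesssim\|f\|_4.$$
This proves the first bound. It also shows that $\|q\|_2=\|\Pi q\|_2\lesssim\|q\|_P$.

Put $e_r=\sum_{j<r}u^j/j!$. The polynomial $e_rq$ has degree at most $k$, so $E_0[(\Lambda f-f)e_rq]=0$. Since $|e^u-e_r|\le|u|^re^{|u|}$, H\"older's inequality and (\ref{eq:hyper}) give
$$|E_P[(\Lambda f-f)q]|\le\|\Lambda f-f\|_{4/3}\,\|u\|_{16r}^r\,\|q\|_{16}\,\|e^{|u|}\|_8\lesssim\eta^r\|f\|_P\|q\|_P.\qedhere$$
\end{proof}

Applying such a map to each of $N$ independent units could multiply the risk by $B^{2N}$. We avoid this by composing with random deletion. In a \emph{$\pi$-thinned} sample each unit is revealed independently with probability $\pi$, and is otherwise replaced by a symbol $\emptyset$. The next lemma is an approximate form of the tensorisation of the ``less noisy'' order between channels; see Makur and Polyanskiy (2018) for the $L^2$ description of that order.

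\begin{lemma}\label{lem:tensor}
Let $Y_1,\dots,Y_N$ be independent, and let $Z_j$ be a function of $Y_j$. Let $\Lambda_j$ map functions of $Y_j$ linearly to functions of $Z_j$, with
$$\Lambda_j1=1,\qquad\|\Lambda_jf\|_2\le B\|f\|_2,\qquad|E\Lambda_jf-Ef|\le b\|f\|_2.$$

(a) Let $\pi=1/(2B+2)^2$, and let $T$ be an estimator based on the $\pi$-thinned $Y_j$. There is a function $\hat T$ of $Z_1,\dots,Z_N$, determined by $T$, $\pi$ and the $\Lambda_j$, such that $\rho(\hat T)\le e^{2Nb^2}\rho(T)$ for all $g$.

(b) If $f$ is a sum of square integrable functions, each of at most $k$ of the $Y_j$, then $\|(\bigotimes_j\Lambda_j)f\|_2\le e^{Nb^2}(2B)^k\|f\|_2$.
\end{lemma}

\begin{proof}
Suppose that an operator $V$ satisfies $V1=1$, and that $\|Vf\|_2\le\|f\|_2/2$ and $|EVf|\le b\|f\|_2$ for centred $f$. For a constant $a$ and a centred $f$,
$$\|V(a+f)\|_2^2\le a^2+2|a|b\|f\|_2+\tfrac14\|f\|_2^2\le(1+2b^2)\|a+f\|_2^2.$$
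A tensor product of $N$ such operators therefore has norm at most $e^{Nb^2}$. The same bound holds for $\mathcal H$-valued functions, coordinate by coordinate.

(a) A function $f$ of a thinned unit consists of a number $f_\emptyset$ and a function $f_1$ of $Y_j$, and $\|f\|_2^2\ge\pi\|f_1\|_2^2$. Put $V_jf=(1-\pi)f_\emptyset+\pi\Lambda_jf_1$. If $f$ is centred, then $V_jf=\pi(\Lambda_jf_1-Ef_1)$. Hence
$$\|V_jf\|_2\le\sqrt\pi(B+1)\|f\|_2=\tfrac12\|f\|_2,\qquad|EV_jf|\le b\|f\|_2.$$
Take $\hat T=(\bigotimes_jV_j)T$. Constants are preserved, so $\hat T-g=(\bigotimes_jV_j)(T-g)$.

(b) Write $\Lambda_j=V_jD_j$, where $D_j$ fixes constants and multiplies centred functions by $2B$. Then $V_j$ is of the type considered above. The orthogonal Hoeffding decomposition of $f$ has no terms of order greater than $k$, so $\|(\bigotimes_jD_j)f\|_2\le(2B)^k\|f\|_2$.
\end{proof}

\subsection{Pilot estimators for the mean, the covariance and the curves}
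For a Gaussian law on $\mathbb R$ or $\mathbb R^2$, let $\omega$ collect its mean and covariance. Let $\varphi(y)$ be the vector of all monomials of degree at most two, including the constant, multiplied by the indicator that every coordinate of $y$ lies in $(c,c+1)$. This is a bounded function of the censored data. Put $\Psi(\omega)=E_\omega\varphi$. On any compact set of nondegenerate laws,
\begin{equation}\label{eq:inverse}
|\omega-\omega'|\lesssim|\Psi(\omega)-\Psi(\omega')|\lesssim|\omega-\omega'|.
\end{equation}
For the first inequality, divide $\Psi$ by its coordinate of degree zero. This gives the mean value parameter of a minimal exponential family on an interval or a square. The natural parameter, and hence $\omega$, is a smooth function of the mean value parameter, and a locally Lipschitz function is Lipschitz on compact sets.

\begin{lemma}\label{lem:pilot}
Let $m\ge2$, $m'=\min(m,\lfloor n^{2/5}\rfloor)$ and $w=n^{-1/25}/m'$. From a censored $(n,m)$-sample one can compute $\tilde\theta\in\Theta_L$ such that, except with negligible probability,
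$$\|\tilde\mu-\mu\|_\infty+\|\tilde C-C\|_\infty+|\tilde\sigma^2-\sigma^2|\lesssim w.$$
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\lceil1/w\rceil$ equal intervals. Take two of them, possibly equal, with midpoints $s$ and $t$. Call a subject usable if one of its first $\lfloor m'/2\rfloor$ times lies in the first interval and one of its next $\lfloor m'/2\rfloor$ times lies in the second. This has probability $\gtrsim(m'w)^2=n^{-2/25}$. Except with negligible probability there are $\gtrsim n^{23/25}$ usable subjects.

Average $\varphi$ over the first such pair of measurements of each usable subject. Let $\omega_\theta(s,t)$ be the parameter of two distinct measurements taken at $s$ and $t$. Given the times, the average has expectation within $O(w)$ of $\Psi(\omega_\theta(s,t))$. Since $n^{23/25}w^2\ge n^{1/25}$, Hoeffding's inequality shows that all these averages are within $w$ of their expectations, except with negligible probability.

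Choose $\tilde\theta$ from a countable subset of $\Theta_L$ that is dense in the supremum norm, so as to minimise, up to $w$, the largest discrepancy between the averages and the $\Psi(\omega_{\tilde\theta}(s,t))$. By (\ref{eq:inverse}), $|\omega_{\tilde\theta}(s,t)-\omega_\theta(s,t)|\lesssim w$ at all pairs of midpoints. The bounds for $\mu$ and $C$ follow from their Lipschitz continuity. For $s=t$ the variance minus the covariance is $\sigma^2$, which gives the last bound.
\end{proof}

We also need a pilot for a single curve. Divide $[0,1]$ into $\lceil\sqrt m\rceil$ equal intervals, called \emph{$m$-cells}, and put $\Omega_M=[-M,M]\times[1/L,L]$.

\begin{lemma}\label{lem:curve}
Fix $M$. Let $x$ be a fixed curve with Lipschitz constant at most $m^{1/4}$. Suppose that we have censored measurements of $x$ at given times, at least $m^{1/4}$ of them in each $m$-cell. There is a rule that either rejects the curve, or accepts it and returns a point $\tilde\omega\in\Omega_M$ for each cell. Except with probability negligible in $m$:

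(i) the curve is accepted if $\|x\|_\infty\le M$;

(ii) if it is accepted, then $|\tilde\omega-(x(t),\sigma^2)|\lesssim m^{-1/10}$ for every cell and every $t$ in that cell.
\end{lemma}

\begin{proof}
The curve varies by at most $m^{-1/4}$ in a cell, and $\Psi$ is Lipschitz on $\mathbb R\times[1/L,L]$. By Hoeffding's inequality we may assume that, in each cell, the average of $\varphi$ is within $m^{-1/10}$ of $\Psi(x(t),\sigma^2)$ for all $t$ in the cell. Accept if every cell average is within $m^{-1/10}$ of $\Psi(\Omega_M)$, and let $\tilde\omega$ attain the distance. This gives (i).

On acceptance, $|\Psi(\tilde\omega)-\Psi(x(t),\sigma^2)|\le2m^{-1/10}$. The coordinate of degree zero of $\Psi$ is bounded away from zero on $\Omega_M$, and tends to zero as the mean tends to $\pm\infty$. For large $m$ this confines $x(t)$ to a fixed compact set. Now (\ref{eq:inverse}) gives (ii).
\end{proof}

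\subsection{The information in a censored trajectory}
Call $t_1,\dots,t_m$ \emph{well spread} if every $m$-cell contains at least $m^{1/3}$ of them. Uniform times are well spread with probability tending to one as $m\to\infty$. Remark \ref{rem:cw} is of no use for large $m$, because a subject without censored values is then rare. Nevertheless its conclusion holds.

\begin{theorem}\label{thm:info}
For every $k$ there is $\kappa=\kappa(k,L)>0$ with the following property. Let $\theta\in\Theta_L$, and let $Y$ and $Z$ be the complete and censored measurements of one subject at any number $m$ of fixed, well spread times. Then $Z$ retains degree $k$ with constant $\kappa$.

For $m\le m_0$ the same holds at arbitrary times, with $\kappa=\kappa(k,L,m_0)$.
\end{theorem}

\begin{proof}
For bounded $m$ the probability that no value is censored is bounded below, so Remark \ref{rem:cw} applies. Let $m$ be large. In this proof $o(1)$ and ``negligible'' refer to $m$. Fix $p$ of degree at most $k$ with $\|p\|_2=1$. It is enough to find a function $\bar h$ of $Z$ with $\|\bar h\|_2\lesssim1$ and $E[\bar hp]\ge1/4$.

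\emph{Step 1: a small fraction of the measurements can be set aside.} Put each index independently into a set $\mathcal A$ with probability $\nu\le1/2$, and let $\mathcal B$ be the complement. Consider the Hilbert space of variables $v=\sum_ja_j(Y_j-EY_j)$. Let $Q$ be the projection on the orthogonal complement of $\{Y_j-EY_j:j\in\mathcal B\}$. Approximating $v$ by $(1-\nu)^{-1}\sum_{j\in\mathcal B}a_j(Y_j-EY_j)$ gives
$$E_{\mathcal A}\|Qv\|_2^2\le\frac{\nu}{1-\nu}\sum_ja_j^2\operatorname{var}(Y_j)\lesssim\nu\|v\|_2^2,$$
because $\|v\|_2^2\ge\sigma^2\sum_ja_j^2$. Thus the operator $E_{\mathcal A}Q$ has norm $\lesssim\nu$.

Identify the $l$th Wiener chaos with symmetric tensors of order $l$. Conditional expectation given $Y_{\mathcal B}$ acts on it as $(I-Q)^{\otimes l}$ (Janson 1997, Chapter 4). Let $Q^{(i)}$ denote $Q$ acting on the $i$th factor. These projections commute, so $I-(I-Q)^{\otimes l}\le\sum_{i\le l}Q^{(i)}$. Therefore
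$$E_{\mathcal A}\|p-E[p\mid Y_{\mathcal B}]\|_2^2\lesssim k\nu.$$
Choose $\nu=\nu(k,L)$ so that the left side is at most $1/4$. With probability $1-o(1)$, the set $\mathcal A$ has at least $m^{1/4}$ times in each cell. By Markov's inequality we can fix an $\mathcal A$ with this property for which $f=E[p\mid Y_{\mathcal B}]$ satisfies
$$E[fp]=\|f\|_2^2\ge1/2.$$
The function $f$ is a polynomial of degree at most $k$ in $Y_{\mathcal B}$, and $\|f\|_2\le1$.

\emph{Step 2: the measurements set aside locate the curve.} Apply Lemma \ref{lem:curve} to $Z_{\mathcal A}$. Let $\mathcal G$ be the event of acceptance, and let $\mathcal E$ be the event that (i) and (ii) hold. Both are determined by $(X,Y_{\mathcal A})$. By (\ref{eq:tail}), $P(\mathcal E^c)$ is negligible. Moreover $P(\mathcal G^c\cap\mathcal E)\le P(\|X\|_\infty>M)$, and $\|fp\|_2\le3^k$ by (\ref{eq:hyper}). We can therefore fix $M=M(k,L)$ so that, for large $m$,
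\begin{equation}\label{eq:fp}
E[fp\,\mathbf 1_{\mathcal G\cap\mathcal E}]\ge3/8.
\end{equation}

\emph{Step 3: the remaining measurements are replaced.} On $\mathcal G$, for $j\in\mathcal B$, let $\Lambda_j$ be the map of Lemma \ref{lem:local} for the single measurement $Y_j$. We take degree $k+40$, and $P_0$ equal to the pilot law of the cell containing $t_j$. Remark \ref{rem:cw} supplies the hypothesis, uniformly over $\Omega_M$. Put $h=(\bigotimes_{j\in\mathcal B}\Lambda_j)f$ on $\mathcal G$, and $h=0$ otherwise. This is a function of $Z$.

Let $E'$ denote expectation given $(X,Y_{\mathcal A})$, and work on $\mathcal G\cap\mathcal E$. Under $E'$ the $Y_j$, $j\in\mathcal B$, are independent. Lemma \ref{lem:local} applies to each with $r=20$, so its second bound holds with a factor $b\lesssim m^{-2}$. Lemma \ref{lem:tensor}(b) gives $E'h^2\lesssim E'f^2$.

Let $\Gamma_j$ be the compression of $\Lambda_j$, for the inner product of $E'$, to the polynomials of degree at most $k$ in $Y_j$. The second bound of Lemma \ref{lem:local} says that $\|\Gamma_j-I\|\le b$. As functions of $Y_{\mathcal B}$, both $f$ and $p$ lie in the tensor product of these polynomial spaces. Hence $E'[hp]=E'[p\,(\bigotimes_j\Gamma_j)f]$, and
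$$|E'[(h-f)p]|\le\{(1+b)^m-1\}\,(E'f^2\,E'p^2)^{1/2}.$$
Taking expectations and using (\ref{eq:fp}), we obtain
$$\|h\mathbf 1_{\mathcal E}\|_2\lesssim1,\qquad E[hp\,\mathbf 1_{\mathcal E}]\ge3/8-o(1).$$

Finally, put $\bar h=h\mathbf 1\{|h|\le m\}$. Then $\|\bar h\mathbf 1_{\mathcal E^c}\|_2\le mP(\mathcal E^c)^{1/2}=o(1)$, and
$$E[|h-\bar h||p|\mathbf 1_{\mathcal E}]\le\|h\mathbf 1_{\mathcal E}\|_2\,\|p\|_4\,P(|h|\mathbf 1_{\mathcal E}>m)^{1/4}=o(1).$$
So $\bar h$ has the required properties.
\end{proof}

\begin{remark}
In any smooth parametric submodel, the derivative of the loglikelihood of $Y$ is a quadratic polynomial. The derivative for $Z$ is its conditional expectation. Taking $k=2$ shows that the Fisher information matrices satisfy
$$\kappa^2\mathcal I_Y\le\mathcal I_Z\le\mathcal I_Y,$$
with the same $\kappa$ for all submodels and all well spread designs. This includes perturbations of principal components with arbitrarily small eigenvalues.
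\end{remark}

\subsection{Sparse and moderately dense settings}\label{sec:sparse}
Here a whole subject serves as one unit in Lemma \ref{lem:tensor}.

\begin{proof}[Proof of Theorem \ref{thm:main} for $m\le n^{2/5}$]
Use $n$ subjects to compute the pilot $\tilde\theta$ of Lemma \ref{lem:pilot}, and take $N$ further subjects.

If $m\le m_0$, use $m$ measurements of each subject and keep all subjects. If $m>m_0$, use $2m$ measurements. Keep a subject if its last $m$ times alone put at least $(2m)^{1/3}$ points in every $2m$-cell. For a large absolute constant $m_0$ this has probability at least $1/2$. It is independent of the first $m$ times and measurements, and it implies that the $2m$ times are well spread.

Condition on $\tilde\theta$ and on all times. For a kept subject, let $P$ and $P_0$ be the laws of its complete measurements under $\theta$ and $\tilde\theta$. Both covariance matrices are at least $I/L$. Except with negligible probability, Lemma \ref{lem:pilot} therefore gives
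$$\Delta(P,P_0)\lesssim mw=n^{-1/25}$$
for all kept subjects. By Theorem \ref{thm:info} applied to $\tilde\theta$, the censored measurements retain degree 26 at $P_0$. Lemma \ref{lem:local} with $r=13$ and $q=1$ gives maps as in Lemma \ref{lem:tensor}, with $B\lesssim1$ and $b\lesssim n^{-13/25}$.

Let $\pi$ be as in Lemma \ref{lem:tensor}(a), and take $N=\lceil4n/\pi\rceil$. Consider the estimator that applies $T$ to the first $m$ measurements of the first $n$ subjects revealed by a $\pi$-thinning of the kept subjects. Fewer than $n$ are revealed with negligible probability, and otherwise the input of $T$ is a complete $(n,m)$-sample. Its risk is thus $\preccurlyeq\rho(T)$. Apply Lemma \ref{lem:tensor}(a) to it conditionally, and take expectations. Since $Nb^2\lesssim n^{-1/25}$, the resulting estimator satisfies $\rho(\hat T)\preccurlyeq\rho(T)$.

The argument for $m\le m_0$ is valid for every fixed $m_0$, which proves the last assertion of the theorem.
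\end{proof}

\subsection{Functional principal component scores}
When each curve is measured often, a single measurement can serve as the unit. The curves may then be regarded as fixed, as the scores are in Liu and Houwing-Duistermaat (2025). In the next theorem, $o(1)$ and ``negligible'' refer to $m$.

\begin{theorem}\label{thm:fixed}
Fix an integer $M\ge1$. There is $K=K(L,M)$ with the following property. Let $x_1,\dots,x_N$, with $N\le m^M$, be unknown fixed curves with Lipschitz constants at most $m^{1/4}$. Suppose that each has $Km$ censored measurements as in (\ref{eq:model}).

(a) One can compute a set $\mathcal J\subset\{1,\dots,N\}$ that, except with negligible probability, contains every $i$ with $\|x_i\|_\infty\le M$.

(b) Let $T$ be any estimator that uses $\mathcal J$ and $m$ new complete measurements of each curve in $\mathcal J$. There is an estimator $\hat T$ based on the censored measurements such that $\rho(\hat T)\preccurlyeq\rho(T)$, for all such curves, all $\sigma^2\in[1/L,L]$ and all $\|g\|\le1$.
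\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:curve} to the first $m$ measurements of each curve. Its condition on the times fails with negligible probability. Let $\mathcal J$ be the set of accepted curves. A union bound gives (a).

Condition on these measurements and on all times, and assume that (ii) of Lemma \ref{lem:curve} holds for every curve. The remaining measurements of the curves in $\mathcal J$ are independent. Each has a pilot law with parameter in $\Omega_M$ and with $\Delta\lesssim m^{-1/10}$. Remark \ref{rem:cw} and Lemma \ref{lem:local}, with $r=5(M+2)$ and $k=2r$, give maps with $B\lesssim1$ and $b^2\lesssim m^{-M-2}$.

Let $\pi$ be as in Lemma \ref{lem:tensor}(a), and let $K=1+\lceil2/\pi\rceil$. Except with negligible probability, a $\pi$-thinning reveals at least $m$ measurements of every curve in $\mathcal J$. Apply $T$ to the first $m$ of each, and then apply Lemma \ref{lem:tensor}(a). There are at most $Km^{M+1}$ units, so the factor in that lemma is $1+o(1)$.
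\end{proof}

\begin{remark}
If all curves are bounded by $M$, then $\mathcal J$ contains all of them except with negligible probability. The vector $g$ may depend on the curves. For example, it may be the suitably scaled array of all scores $\xi_{il}$. Thus, for the same subjects, a constant factor in the number of measurements recovers the accuracy of any complete-data estimator of the scores. No distribution is assumed for the scores here, and the eigenfunctions need not be known.
\end{remark}

\subsection{Dense setting}\label{sec:dense}
Theorem \ref{thm:fixed} does not give Theorem \ref{thm:main} directly. A Gaussian sample contains curves that go far below the DL, and dropping them biases the sample. We undo this selection by taking linear combinations of the remaining curves. The following lemma, from the comparison of linear normal experiments (Hansen and Torgersen 1974), is used both across times and across subjects.

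\begin{lemma}\label{lem:rot}
Let $A$ and $A_*$ be matrices of sizes $a\times d$ and $a_*\times d$, with $A_*^TA_*\le A^TA$ and $a\ge a_*+d$. Then there is a matrix $U$ with $UU^T=I$ and $UA=A_*$.
\end{lemma}

\begin{proof}
Let $U_0=A_*A^+$, where $A^+$ is the Moore--Penrose inverse. The hypothesis gives $U_0A=A_*$ and $\|U_0\|\le1$. Let $V$ have $a_*$ orthonormal rows that are orthogonal to the columns of $A$. Then $VA=0$ and $U_0V^T=0$. Take $U=U_0+(I-U_0U_0^T)^{1/2}V$.
\end{proof}

In particular, $U$ turns $\mathcal N(A\beta,\sigma^2I)$ into $\mathcal N(A_*\beta,\sigma^2I)$ without knowledge of $\beta$ or $\sigma$.

\begin{proof}[Proof of Theorem \ref{thm:main} for $m>n^{2/5}$]
\emph{Step 1: a common design.} Put $d=\lceil m^{9/10}\rceil+1$ and $h=1/(d-1)$. Let $\beta\in\mathbb R^d$ contain the values of $X$ at the knots $0,h,\dots,1$, and let $X^h$ be the piecewise linear interpolant. The values of $X^h$ at $a$ given times are $A\beta$, for a known matrix $A$.

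Call these times \emph{balanced} if each third of each interval between adjacent knots contains between $ah/6$ and $2ah/3$ of them. For $a\ge m$ uniform times this fails with negligible probability. For balanced times,
\begin{equation}\label{eq:balanced}
\gamma\,ah\,I\le A^TA\le4ah\,I,\qquad\sum_{j\le a}\{X(t_j)-X^h(t_j)\}^2\le2ah^4\|X\|_{H^2}^2,
\end{equation}
with an absolute constant $\gamma>0$. For the lower bound, pair times in the first third of an interval with times in its last third. The values of a linear function at such a pair bound its values at both endpoints. For the two upper bounds, note that each interval contains at most $2ah$ times. On that interval $|X^h|$ is bounded by its larger endpoint value, and $(X-X^h)^2$ by $h^3$ times the integral of $X''^2$ over the interval.

Let $W$ consist of $J=\lceil4mh\rceil$ complete measurements of $X$ at each knot. Its design matrix $A_0$ satisfies $A_0^TA_0=JI$, and has between $4m$ and $5m$ rows. By (\ref{eq:balanced}) and Lemma \ref{lem:rot}, there is an absolute integer $K_1$ for which the following hold exactly, given $X$.
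\begin{itemize}
\item[(A)] Complete measurements of $X^h$ at $K_1m$ balanced times can be turned into $W$.
\item[(B)] $W$ can be turned into complete measurements of $X^h$ at any $m$ balanced times.
\end{itemize}
We also use the following fact.
\begin{itemize}
\item[(C)] Suppose that an estimator uses $O(n)$ subjects with $m$ or $K_1m$ complete measurements each. If these are measurements of the $X_i^h$ instead of the $X_i$, then each of the two risks is $\preccurlyeq$ the other.
\end{itemize}
To prove (C), condition on everything except the errors of these measurements. We may assume that all designs are balanced and, by (\ref{eq:tail}), that $\|X_i\|_{H^2}\le\log n$ for all $i$. By (\ref{eq:balanced}), the squared distance between the two mean vectors, divided by $\sigma^2$, is
$$v\lesssim nmh^4\log^2n\le nm^{-13/5}\log^2n\le n^{-1/25}\log^2n.$$
Under either law, its loglikelihood ratio to the other is $\mathcal N(v/2,v)$. This exceeds $n^{-1/100}$ with negligible probability. Since the loss lies in $[0,4]$, (C) follows.

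Given $n$ independent copies $W_1^*,\dots,W_n^*$ of $W$, draw new uniform times, use (B), and apply $T$. By (C), this estimator $T_1$ satisfies $\rho(T_1)\preccurlyeq\rho(T)$.

\emph{Step 2: undoing a selection by regression.} Choose $D=\lceil\log^2n\rceil$ of the knots so that every point of $[0,1]$ is within $2/D$ of a chosen knot. Define $\zeta\in\mathbb R^D$ by averaging the $J$ measurements at each chosen knot and adding independent $\mathcal N(0,1/\log^2n)$ noise. The pair $(\zeta,W)$ is Gaussian. By (\ref{eq:tail}) and a Gaussian tail bound, except with negligible probability,
\begin{equation}\label{eq:sup}
\big|\max_l|\zeta_l|-\|X\|_\infty\big|\le1.
\end{equation}
Hence there is an integer $M=M(L)\ge2$ such that the cube $S=[-M,M]^D$ satisfies $P_\theta(\zeta\in S)\ge11/12$ for all $\theta\in\Theta_L$ and large $n$. A \emph{selected observation} is $(\zeta,W)$ if $\zeta\in S$, and is empty otherwise.

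Suppose that we have $4n$ independent selected observations and, independently, $n$ independent copies $\zeta_1^*,\dots,\zeta_n^*$ of $\zeta$. Let $\Xi$ have a row $(1,\zeta_i^T)$ for each nonempty observation, and let $\Xi_*$ have the rows $(1,\zeta_i^{*T})$. Except with negligible probability, $\Xi$ has at least $3n$ rows and
\begin{equation}\label{eq:gram}
\Xi_*^T\Xi_*\le\Xi^T\Xi.
\end{equation}
To check (\ref{eq:gram}), note that it is unchanged if we standardise $\zeta$. The vector $z=(1,\zeta^T)^T$ then has $Ezz^T=I$. For a unit vector $e$ we have $E(e^Tz)^4\le3$, so
$$E[(e^Tz)^2\mathbf 1\{\text{the observation is empty}\}]\le(3/12)^{1/2}=1/2.$$
By Bernstein's inequality, all entries of $\Xi^T\Xi/n$ and $\Xi_*^T\Xi_*/n$ are within $n^{-1/3}$ of their expectations, except with negligible probability. Since $Dn^{-1/3}\to0$, the first matrix is then at least $(2-o(1))I$ and the second is at most $(1+o(1))I$. This proves (\ref{eq:gram}).

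By joint normality, $W^T=(1,\zeta^T)F+R^T$, where $F$ is an unknown matrix and $R$ is a centred Gaussian vector independent of $\zeta$. Selection depends only on $\zeta$. So the matrix whose rows are the observed $W_i^T$ equals $\Xi F+\mathbf R$, where, given all $\zeta_i$ and $\zeta_i^*$, the rows of $\mathbf R$ are independent copies of $R^T$. Lemma \ref{lem:rot} provides $U$, a function of $\Xi$ and $\Xi_*$, such that
$$U(\Xi F+\mathbf R)=\Xi_*F+U\mathbf R.$$
Since $UU^T=I$, the rows of $U\mathbf R$ are again conditionally independent copies of $R^T$. Up to a negligible total variation distance, the rows of the displayed matrix are therefore $n$ independent copies of $W^T$. Applying $T_1$ to them gives an estimator $T_2$ with $\rho(T_2)\preccurlyeq\rho(T_1)$.

\emph{Step 3: dispensing with the $\zeta_i^*$.} Use $n$ separate censored subjects to compute the pilot $\tilde\theta$ of Lemma \ref{lem:pilot}. Its error is $\lesssim n^{-11/25}$. Let $P$ and $P_0$ be the laws of $\zeta$ under $\theta$ and $\tilde\theta$. Their covariance matrices are at least $I/\log^2n$, so for large $n$
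$$\Delta(P,P_0)\lesssim D\,n^{-11/25}\log^2n\le n^{-1/3}.$$
By Remark \ref{rem:cw}, observing $\zeta$ only when $\zeta\in S$ retains degree 4 at $P_0$. Lemma \ref{lem:local} with $r=2$ gives a map with $B\lesssim1$ and $b\lesssim n^{-2/3}$.

Let $\pi$ be as in Lemma \ref{lem:tensor}(a). A $\pi$-thinning of $\lceil2n/\pi\rceil$ copies of $\zeta$ supplies $\zeta_1^*,\dots,\zeta_n^*$, except with negligible probability. Apply that lemma, conditionally on $\tilde\theta$ and on the observations of Step 2. Since $nb^2\to0$, we obtain an estimator $T_3$ with $\rho(T_3)\preccurlyeq\rho(T_2)$. It uses only $\tilde\theta$ and $N=4n+\lceil2n/\pi\rceil$ independent selected observations.

\emph{Step 4: returning to censored data.} Take $N$ censored subjects, independent of $\tilde\theta$, and condition on their curves. We apply Theorem \ref{thm:fixed} with $K_1m$ in place of $m$ and $M+1$ in place of $M$. Its hypotheses hold except with negligible probability, by (\ref{eq:tail}) and because $N\le m^3$ for large $n$. Since $m>n^{2/5}$, terms negligible in $m$ are negligible in $n$.

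Define $T_4$ from $\mathcal J$ and $K_1m$ complete measurements of each curve in $\mathcal J$ as follows. For $i\in\mathcal J$, apply the transformation (A) and form the selected observation. For $i\notin\mathcal J$, declare the observation empty. Then apply $T_3$.

By (C), we may bound $\rho(T_4)$ as if the complete measurements were taken on the $X_i^h$. If all $N$ curves were processed, we would then obtain $N$ independent selected observations, except with negligible probability. Omitting the curves outside $\mathcal J$ changes the result only with negligible probability. Indeed, by (\ref{eq:sup}), $\zeta_i\in S$ implies $\|X_i\|_\infty\le M+1$, and hence $i\in\mathcal J$. Thus $\rho(T_4)\preccurlyeq\rho(T_3)$.

Theorem \ref{thm:fixed}(b), followed by expectation over the curves and $\tilde\theta$, gives an estimator $\hat T$ with
$$\rho(\hat T)\preccurlyeq\rho(T_4)\preccurlyeq\rho(T_3)\preccurlyeq\rho(T_2)\preccurlyeq\rho(T_1)\preccurlyeq\rho(T).$$
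It uses $n+N\lesssim n$ subjects, each with $\lesssim m$ censored measurements.
\end{proof}

\section{Eigenvalues and functional principal components}
Let $\Theta\subset\Theta_L$ be any class, and let $g:\Theta\to\mathcal H$ be a target with $\|g\|\le1$. Both may depend on $n$ and $m$. After scaling, $g$ can be the mean, the covariance function, the error variance, an eigenvalue $\lambda_j$, the projection on $\psi_j$, or the projection on a principal subspace. Let $\mathcal R(n,m)$ and $\mathcal R^{DL}(n,m)$ be the minimax mean squared errors over $\Theta$ for complete and for censored $(n,m)$-samples.

\begin{corollary}\label{cor:minimax}
For every such class and target, and all $m\ge2$,
$$\mathcal R(Kn,Km)\le\mathcal R^{DL}(Kn,Km)\preccurlyeq\mathcal R(n,m).$$
\end{corollary}

\begin{proof}
A censored sample is a function of a complete one, which gives the first inequality. The second follows from Theorem \ref{thm:main}.
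\end{proof}

The two minimax rates therefore coincide whenever the complete-data rate is bounded below by a power of $1/n$ and changes by at most a constant factor when $n$ and $m$ do. Many results in FPCA are stated in probability rather than in expectation. These transfer as well.

\begin{corollary}\label{cor:prob}
For every $\delta>0$ and every $\mathcal H$-valued estimator $T$ based on a complete $(n,m)$-sample, there is an estimator $\hat T$ based on a censored $(Kn,Km)$-sample such that, for all $\theta\in\Theta_L$ and all $g\in\mathcal H$,
$$E_\theta\min\{1,\|\hat T-g\|^2/\delta^2\}\preccurlyeq7\,E_\theta\min\{1,\|T-g\|^2/\delta^2\}.$$
The bound is uniform in $\delta$.
\end{corollary}

\begin{proof}
The Gaussian kernel $\exp(-\|x-y\|^2/\delta^2)$ is positive definite on $\mathcal H$. Its feature map $\phi$ takes values in the unit sphere of a separable Hilbert space, and
$$\|\phi(x)-\phi(y)\|^2=2\{1-\exp(-\|x-y\|^2/\delta^2)\}.$$
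Apply Theorem \ref{thm:main} to $\phi(T)$ and call the result $\hat\phi$. Choose $\hat T$ from a countable dense subset of $\mathcal H$ to minimise $\|\phi(\hat T)-\hat\phi\|$ up to $e^{-n}$. Then
$$\|\phi(\hat T)-\phi(g)\|\le2\|\hat\phi-\phi(g)\|+e^{-n}.$$
Now use $(1-e^{-1})\min(1,u)\le1-e^{-u}\le\min(1,u)$ for $u\ge0$, and $4/(1-e^{-1})<7$.
\end{proof}

Suppose that $\|T-g\|=O_p(r_n)$, and take $\delta$ to be a large multiple of $r_n$. Corollary \ref{cor:prob} then shows that censored data give an error of order $r_n$ with any prescribed probability less than one.

\begin{remark}
Yan and Yao (2026) consider a centred process with $\lambda_j\asymp j^{-a}$ and $\lambda_j-\lambda_{j+1}\gtrsim j^{-a-1}$, where $\psi_j$ is approximated within $O(j^\tau d^{-s})$ by a sieve space of dimension $d$. Under their regularity conditions and growth conditions on $j$, complete data give a squared $L^2$ error for $\psi_j$ of order
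$$\frac{j^2}{n}\left(1+\frac{j^a}{m}\right)^2+\frac{j^{(2as+2\tau)/(2s+1)}}{(nm)^{2s/(2s+1)}}\left(1+\frac{j^a}{m}\right)^{2s/(2s+1)}.$$
Apply Corollary \ref{cor:prob} to the projection on $\psi_j$. On the part of their model that lies in $\Theta_L$, the same bound is then attained with a DL, up to the sign of $\psi_j$. There is no logarithmic loss and no extra power of $j$. The same applies to their bounds for the covariance function and for principal subspaces.
\end{remark}

\section{Discussion}
We have shown that, for smooth Gaussian functional data, a DL costs at most a constant factor in the size of the study. Rates of convergence, and the sampling frequencies at which sparse behaviour changes to dense behaviour, can therefore be read off from the theory for complete data. Theorem \ref{thm:main} holds for each $\theta$ with a single converted estimator. An estimator that adapts to unknown smoothness or eigenvalue decay within $\Theta_L$ thus remains adaptive in mean squared error.

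The lower bound on the error variance cannot be dropped from Theorem \ref{thm:info}. Take $c=0$ and two measurements $Y_1=\xi+\epsilon_1$ and $Y_2=-\xi+\epsilon_2$, with $\xi$ standard normal. As $\sigma\to0$, the conditional law of $Z$ given $p=(Y_1+Y_2)/\sigma$ converges in total variation to a law that does not depend on $p$. Hence $\|E[p\mid Z]\|_2\to0$, while $\|p\|_2^2=2$. Measurement error helps here, because it lifts some measurements of the hidden part of a curve above the DL.

The results have limitations. Our constant $K$ is very large and the conversion is not computationally efficient. The theorems show what accuracy is attainable, and are a benchmark for fast methods rather than a replacement for them. The errors are Gaussian throughout, and the curves are Gaussian except in Theorem \ref{thm:fixed}. The second derivative is essential to our argument only when changing the design in Section \ref{sec:dense}. We do not know whether Theorem \ref{thm:main} holds for all $m$ for rough processes such as Brownian motion. We also do not know whether, for dense data, additional subjects alone can make up for the DL.

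\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharyya, A., Daskalakis, C., Gouleakis, T. and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. arXiv:1809.03986.

Dey, D., Ghosal, R., Merikangas, K. and Zipunnikov, V. (2024). Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084.

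Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. \emph{Ann. Statist.} 2, 367--373.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Liu, H. and Houwing-Duistermaat, J. (2025). Functional principal component analysis for functional data with detection limits. arXiv:2510.16992.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64.

Murphy, C., Laber, E., Merwin, R., Reich, B. and Koerner, J. (2024). Functional principal component analysis for sparse censored data. arXiv:2407.05543.

Tai, W. M. and Aragam, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

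Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

\endgroup
\end{document}
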